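# The Limits of Deterministic Single-Pass Simultaneous Greedy Search for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far simultaneous greedy search can be pushed for maximizing a non-negative, non-monotone submodular function. The TwinGreedy algorithm of Han, Cao, Cui and Wu grows two disjoint candidate solutions and achieves ratio $1/4$ over a matroid. We consider all deterministic algorithms that grow $\ell$ candidates, select each element at most once, insert it irrevocably into any of the candidates, and return the best candidate. The selection rule is arbitrary. It may use the feasible marginal gains with respect to every subset of the elements selected so far.

We prove that in this class a ratio above $1/4+\epsilon$ requires $2^{\Omega_\epsilon(n)}$ candidates, even for the free matroid. For $p$-extendible systems and $\ell=o(n/\log n)$, the limit is $p/(p+1)^2$, which $p+1$ disjoint candidates attain. For $p$-set systems and the same range of $\ell$, the limit is $1/(p+\Theta(\sqrt p))$. Finally, the ratio $1/(2p+2)$ of Han et al. is optimal for two disjoint candidates when only marginal gains with respect to the candidates are used.

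## 1 Introduction

Submodular maximization under independence constraints models many selection problems, including network monitoring and data summarization. Greedy algorithms are popular for these problems because they only evaluate marginal gains and never undo a decision. For a monotone objective, one greedy solution achieves ratio $1/2$ over a matroid and $1/(p+1)$ over a $p$-set system [12].

When the objective is non-monotone, one bad element can ruin a greedy solution. Han et al. [14] showed that a second solution repairs this. Their "simultaneous greedy-search" framework grows two disjoint sets in one greedy pass, with no call to an unconstrained maximization routine. It achieves $1/4$ over a matroid and $1/(2p+2)-\epsilon$ over a $p$-set system. With more sets, the SimultaneousGreedys algorithm of Feldman et al. [10] achieves $p/(p+1)^2$ over $p$-extendible systems and $(1+\sqrt{p+2})^{-2}$ over $p$-set systems. For a matroid, its guarantee is again $1/4$.

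The framework appears to leave much room for improvement. An algorithm could keep many candidates, let them overlap, favor the leader, or use some candidates to explore the objective. Moreover, the known analyses bound the *average* candidate, while the algorithm returns the *best* one.

In this paper, we show that none of these changes improves on TwinGreedy over a matroid, unless the number of candidates is exponential. We define a class of deterministic *single-pass* algorithms that allows all of them (Definition 1) and prove the bounds in Table 1. These bounds assume nothing about running time. They concern this class only, and other kinds of algorithms are known to beat $1/4$.

**Table 1: Deterministic single-pass algorithms with $\ell$ candidates.** Here $c>0$ depends on $p$ and $\epsilon$, and $n$ is large. A *basic* algorithm keeps its candidates disjoint and only examines additions to them.

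| Constraint | Algorithms covered | Ratio achieved | Limit (this paper) |
|---|---|---|---|
| Matroid | $\ell\le 2^{cn}$ | $\frac14$ with $\ell=2$ [14] | $\frac14+\epsilon$ |
| $p$-extendible | $\ell\le cn/\log n$ | $\frac{p}{(p+1)^2}$ with $\ell=p+1$ [10] | $\frac{p}{(p+1)^2}+\epsilon$ |
| $p$-extendible or $p$-set system | basic, $\ell=2$ | $\frac1{2p+2}-\epsilon$ [14] | $\frac1{2p+2}+\epsilon$ |
| $p$-set system, $p\ge2$ | $\ell\le n/\log n$ | $\frac{1}{p+2\sqrt{p+2}+3}$ [10] | $\frac1{p-1+\sqrt{p-1}}+\epsilon$ |

The main obstacle is that a greedy algorithm chooses its own order after looking at all remaining elements. We overcome it with a function for which all unselected elements always look identical. A small fraction of the selected elements reduce the gains of later elements. They are chosen so that every candidate receives its proportional share of them, while a good solution avoids them all.

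If this happened at a single time scale, the algorithm could wait until the harmful elements were used up. We therefore sum many layers with geometrically growing horizons. A candidate that takes a fraction $q$ of the elements, averaged over the scales, then has value at most about $q(1-q)$.

### 1.1 Related Work

Two interlaced greedy solutions were used by Kuhnle [16] for a cardinality constraint. The closest negative result is due to Sun et al. [20], who show that the ratio $1/4$ is tight for TwinGreedy itself. Their example is specific to that selection rule. We reuse its idea of making the first element of each candidate harmful in Theorem 2(ii).

For general algorithms with polynomially many queries, the hardness bounds of [18, 2, 11] apply to a matroid. No bound of that kind can reach $1/4$, since a deterministic ratio of $0.401$ is achievable [9]. For $p$-extendible systems, Feldman et al. [10] rule out ratios above $1-e^{-1/p}$. They also show that repeated greedy loses an additive $\Omega(\sqrt p)$ in the approximation factor, and they ask whether this loss is necessary for $p$-set systems. Aggarwal [1] recently obtained the factor $p+(1+o(1))\ln p$ by offering stored elements to several successive solutions. Theorem 3 shows that the loss is necessary in our class.

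Our model follows the priority algorithms of Borodin et al. [5], which Alekhnovich et al. [3] extended to many solutions. Huang and Borodin [15] proved bounds for double-sided greedy algorithms with one solution. From them we take the idea of revealing marginal gains with respect to all subsets of the processed elements.

When the adversary controls the order, $1/4$ is the tight ratio for online non-monotone submodular welfare [13]. Online bounds often extend to subexponentially many parallel solutions [17]. Those results do not cover algorithms that inspect the remaining elements and choose the order.

Two of our tools are known. Lemma 1 is Spencer's balancing strategy [19]. The inequality inside Lemma 3 is a weighted form of the fact that some acyclic digraphs have no directed cut with much more than a quarter of the arcs [4].

## 2 Preliminaries

Let $\mathcal N$ be a ground set of size $n$ and let $[t]=\{1,\dots,t\}$. We write $X+e$ for $X\cup\{e\}$, and $f(e\mid X)$ for $f(X+e)-f(X)$. A function $f$ is submodular if $f(e\mid X)\ge f(e\mid Y)$ whenever $X\subseteq Y$ and $e\notin Y$. The problem is to maximize a non-negative submodular $f$ over a non-empty family $\mathcal I\subseteq2^{\mathcal N}$ that is closed under subsets.

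The family $\mathcal I$ is a *$p$-set system* if, for each $Y\subseteq \mathcal N$, the maximal independent subsets of $Y$ differ in size by a factor of at most $p$. It is *$p$-extendible* if, whenever $Y\subseteq Y'\in\mathcal I$, $e\notin Y'$ and $Y+e\in\mathcal I$, one can make $Y'+e$ independent by deleting at most $p$ elements of $Y'\setminus Y$. Matroids are $1$-extendible, and $p$-extendible systems are $p$-set systems. The *free matroid* is $2^{\mathcal N}$.

**Definition 1.** A *single-pass algorithm with $\ell$ candidates* is given $\mathcal N$ and $p$. It maintains sets $S_1,\dots,S_\ell$, which are initially empty. The elements of $R=\bigcup_iS_i$ are called *selected*.

1. The algorithm knows $f(\emptyset)$. For every $X\subseteq R$ and $e\in\mathcal N$, it sees whether $X+e\in\mathcal I$. If so, it also sees $f(X+e)$.
2. In one step, it chooses an unselected element $e$ and a non-empty $J\subseteq[\ell]$ such that $S_i+e\in\mathcal I$ for all $i\in J$. It adds $e$ to these candidates.
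3. It may stop at any time. It returns the best *held set*, meaning a set that was equal to some $S_i$ at some time.

Its choices are arbitrary deterministic functions of what it has seen. The algorithm is *basic* if it always has $|J|=1$ and only examines sets $S_i+e$ with $e$ unselected.

The term "single-pass" limits selections, not inspections: an unselected element may be examined any number of times. TwinGreedy and SimultaneousGreedys are basic. So is TwinGreedyFast [14], when run with $n$ as its upper bound on the rank.

In each proof, an adversary answers the algorithm as it runs and afterwards exhibits one instance that agrees with all the answers. Since the algorithm is deterministic, it has the same run on that instance. **We give the name $t$ to the element selected in step $t$.** The elements that are never selected receive the remaining names in $[n]$ at the end. Every held set is thus the intersection of a final candidate with some $[t]$.

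Immediately after each of the first $T$ steps, the adversary decides whether to *mark* the element just selected. If the algorithm stops earlier, the adversary plays the remaining rounds with $J=\emptyset$. Let $U\subseteq[T]$ be the set of marked elements.

**Lemma 1.** Let $0<\gamma<1$ and $D=\sqrt{T\ln(2\ell+2)/2}$. Call a set $S$ *balanced* if
$$\big|\,|S\cap U\cap[t]|-\gamma|S\cap[t]|\,\big|\le D\qquad\text{for all }t\le T.$$
The adversary can mark elements so that $\mathcal N$ and all held sets are balanced.

Our objectives are built from *layers*. In a layer with horizon $K$, each of the first $K$ elements is worth one unit, less the damage done by the earlier elements of the set. For weights $\mu$ on $\mathcal N$, we write $\mu(S)=\sum_{e\in S}\mu(e)$.

**Lemma 2.** Let $\mu\ge0$ vanish outside $[K]$ and satisfy $\mu(\mathcal N)\le1$. Let $g$ be monotone and submodular on the subsets of $\mathcal N\setminus[K]$, with $g(\emptyset)=0$ and $g(\{e\})=1$ for all $e$. Then
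$$F[K,\mu,g](S)=\sum_{t\in S\cap[K]}\big(1-\mu(S\cap[t-1])\big)+\big(1-\mu(S)\big)\,g(S\setminus[K])$$
is non-negative and submodular. For $X\subseteq[t]$ and $e>t$, its marginal gain is
$$F[K,\mu,g](e\mid X)=\begin{cases}1-\mu(X)&\text{if }X\subseteq[K],\\ (1-\mu(X))\,g(e\mid X\setminus[K])&\text{otherwise.}\end{cases}\tag{1}$$

The first case of (1) does not depend on whether $e$ lies before or after the horizon. This is what hides the order from the algorithm. Both lemmas are proved in Appendix A.

## 3 The Bound for a Matroid

In this section, the constraint is the free matroid. We use many layers, and the damage in each comes from the marked elements at the preceding scales.

**Definition 2.** Fix integers $M\ge8$ and $b\ge1$. Put
$$\gamma=1/M,\qquad L=M^2,\qquad K_j=bM^j\ \ (0\le j\le L),\qquad T=K_L.$$
We require $T\le n$ and
$$\ln(2\ell+2)\le 2b/M^{L+2}.\tag{2}$$
Mark elements as in Lemma 1. For $j\in[L]$, define the weights
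$$\nu_j(S)=\frac{|S\cap U\cap[K_j]|}{(1+\gamma)\gamma K_j},\qquad \mu_1=0,\qquad\mu_{j+1}=(1-\gamma)\mu_j+\gamma\nu_j.$$
With $g_0(Y)=\min\{1,|Y|\}$, let
$$f_0=\frac1L\sum_{j=1}^L\frac{F[K_j,\mu_j,g_0]}{K_j}.$$

Condition (2) is equivalent to $D\le\gamma^2K_1$. As $\mathcal N$ is balanced, it gives
$$|U\cap[K_j]|\le(1+\gamma)\gamma K_j\qquad(j\in[L]).\tag{3}$$
Hence $\nu_j(\mathcal N)\le1$ and $\mu_j(\mathcal N)\le1$. Also, $\mu_j$ vanishes outside $[K_{j-1}]$. By Lemma 2, $f_0$ is non-negative and submodular.

Intuitively, a candidate gains at scale $j$ only if it is dense at that scale and was sparse at the recent ones. It might try to alternate between sparse and dense periods. The next lemma shows that this does not help against an exponential moving average.

**Lemma 3.** Every set $O$ with $O\cap[T]=[T]\setminus U$ satisfies $f_0(O)\ge1-2\gamma$. For a balanced set $S$, let $q_j=|S\cap[K_j]|/K_j$ and $\bar q=\frac1L\sum_{j=1}^Lq_j$. Then
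$$\nu_j(S)\ge q_j-2\gamma\quad(j\in[L])\qquad\text{and}\qquad f_0(S)\le\bar q(1-\bar q)+7\gamma.$$

**Proof.** The set $O$ contains no marked element. So its value in layer $j$ is at least $|[K_j]\setminus U|$, which is at least $(1-2\gamma)K_j$ by (3).

Now let $S$ be balanced. Since $D\le\gamma^2K_j$, we have
$$\nu_j(S)\ge\frac{q_j-\gamma}{1+\gamma}\ge q_j-2\gamma.$$
Define $y_1=0$ and $y_{j+1}=(1-\gamma)y_j+\gamma q_j$. Then $y_j\in[0,1]$, and induction gives $\mu_j(S)\ge y_j-2\gamma$.

In layer $j$, each element of $S$ in $(K_{j-1},K_j]$ contributes exactly $1-\mu_j(S)$. All the other terms contribute at most $K_{j-1}+1\le2\gamma K_j$ in total. Therefore
$$f_0(S)\le\frac1L\sum_{j=1}^Lq_j(1-y_j)+4\gamma.\tag{4}$$

It remains to bound $\sum_jq_jy_j$ from below. Let $\bar y=\frac1L\sum_{j=1}^Ly_j$. Summing $y_{j+1}-y_j=\gamma(q_j-y_j)$ over $j$ gives
$$\bar q-\bar y=\frac{y_{L+1}}{\gamma L}\in[0,\gamma],$$
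so $\bar y^2\ge\bar q^2-2\gamma$. We also have
$$y_{j+1}^2-y_j^2\le2\gamma y_j(q_j-y_j)+\gamma^2.$$
The left-hand sides sum to $y_{L+1}^2\ge0$. Using convexity of the square, we get
$$\frac1L\sum_jq_jy_j\ \ge\ \frac1L\sum_jy_j^2-\frac\gamma2\ \ge\ \bar y^2-\frac\gamma2\ \ge\ \bar q^2-3\gamma.$$
Substituting this into (4) proves the lemma. $\square$

We can now prove the main result.

**Theorem 1.** For every $\epsilon>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. For every deterministic single-pass algorithm with $\ell\le2^{cn}$ candidates, there is a non-negative submodular function on $n$ elements on which its ratio over the free matroid is at most $\frac14+\epsilon$.

**Proof.** Take $M\ge\max\{8,10/\epsilon\}$ and $b=\lfloor n/M^L\rfloor$. Then (2) holds if $c$ is small enough in terms of $M$ and $n$ is large.

We check that the adversary can answer according to $f_0$. After step $t$, it must report $f_0(X+e)$ for all $X\subseteq[t]$ and all $e$. The weights $\mu_j$ on $[t]$ depend only on $U\cap[t]$, which has already been decided. This determines $f_0$ on the subsets of $[t]$.

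If $e$ is unselected, its eventual name exceeds $t$. By (1), its marginal gain in layer $j$ is $1-\mu_j(X)$ when $X\subseteq[K_j]$, and $0$ otherwise. This depends neither on the eventual name of $e$ nor on future marks. So all answers can be given during the run, and they agree with the final function $f_0$.

Every held set is balanced. By Lemma 3, the ratio is at most
$$\frac{1/4+7\gamma}{1-2\gamma}\le\frac14+10\gamma\le\frac14+\epsilon.\qquad\square$$

The exponential dependence on $n$ is best possible. With $2^n$ candidates, a single-pass algorithm can build every subset of $\mathcal N$.

## 4 The Bound for $p$-Extendible Systems

For $p\ge2$, we follow the construction above with a second phase. It consists of many small *cells*. A candidate can collect one unit from a cell, while a hidden solution collects $p+1$ units.

**Definition 3.** A *cell* is a disjoint union $Q=A\cup B$ with $|A|,|B|\ge2\ell+p$. A subset of $Q$ is *plain* if it has at most one element, or if it is a pair whose element with the larger name lies in $A$.

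When the run ends, the adversary chooses $z\in A$ and a $p$-element set $H\subseteq B$, all unselected. It gives $z$ the largest name in $Q$. The independent subsets of $Q$ are the plain sets and the subsets of $Z_Q=H+z$. For $Y\subseteq Q$, define
$$g_Q(Y)=\min\{1,|Y\setminus H|\}+|Y\cap H|.$$

The function $g_Q$ is monotone and submodular. It equals $1$ on singletons and $p+1$ on $Z_Q$.

**Lemma 4.** For $p\ge2$, the independent subsets of a cell form a $p$-extendible system. If $Y\subseteq Q$ has at most one unselected element at some time of the run, then $Y$ is independent exactly when it is plain. In that case, $g_Q(Y)=\min\{1,|Y|\}$.

**Proof.** Let $Y\subseteq Y'$ and $Y+e$ be independent, with $e\notin Y'$. If $|Y'\setminus Y|\le p$, delete all of $Y'\setminus Y$. Otherwise $|Y'|\ge p+1\ge3$, so $Y'=Z_Q$ and $Y=\emptyset$. Deleting $H$ from $Y'+e$ then leaves the plain pair $\{e,z\}$. This proves extendibility.

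Now let $Y$ have at most one unselected element. If $Y\subseteq Z_Q$, then $|Y|\le1$. So $Y$ is independent exactly when it is plain. If $Y$ is a plain pair, its earlier element is selected and its later element lies in $A$. Neither belongs to $H$, so $g_Q(Y)=1$. $\square$

An unselected element will be named after all currently selected ones. So the adversary can decide during the run whether such a set $Y$ is plain, without knowing $z$ or $H$. Under these answers, each candidate takes at most two elements of $Q$. At most $2\ell$ elements of $Q$ are therefore selected, and $z$ and $H$ exist.

**Theorem 2.** For every integer $p\ge1$ and every $\epsilon>0$, there is $c>0$ such that the following hold on $p$-extendible systems, for all sufficiently large $n$ and $2\le\ell\le cn/\log n$.

(i) Every deterministic single-pass algorithm with $\ell$ candidates has ratio at most $\frac{p}{(p+1)^2}+\epsilon$.

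(ii) Every basic algorithm with $\ell$ candidates has ratio at most $\frac{k-1}{k(p+1)}+\epsilon$, where $k=\min\{\ell,p+1\}$.

**Proof.** For $p=1$, both claims follow from Theorem 1, so let $p\ge2$. Both constructions use $s$ disjoint cells. A set is independent if its intersection with every cell is independent. This system is $p$-extendible by Lemma 4, because an insertion affects at most one cell. Put
$$g(Y)=\sum_Qg_Q(Y\cap Q),\qquad Z=\bigcup_QZ_Q.$$
On any independent set that the algorithm sees, $g$ equals the number of cells that the set meets.

(i) Use Definition 2 with $M$ large and $b=\lceil M^{L+2}\ln(2\ell+2)\rceil$. After step $T$, partition the remaining elements into $s=MT$ cells. This is possible if $n\ge T+s(4\ell+2p)$. That holds for small $c$ and large $n$, because $T$ and $s$ are $O_M(\log\ell)$. Define
$$\bar\nu=\frac1L\sum_{j=1}^L\nu_j,\qquad\alpha=\frac{p-1}{p+1},\qquad f=f_0+\frac\alpha s\,F[T,\bar\nu,g].$$
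By Lemma 2, $f$ is non-negative and submodular.

The adversary reports $f_0$ as in Theorem 1. While at most $T$ elements are selected, every set that the algorithm sees has at most one element in a cell, so it is independent. The first case of (1) then gives the answers for the new layer. After that, Lemma 4 gives both independence and the value of $g$. Hence all answers agree with the final instance.

The set $O=([T]\setminus U)\cup Z$ is independent, and
$$f(O)\ge1-2\gamma+\alpha(p+1)=p-2\gamma.$$
For a held set $S$, Lemma 3 gives $\bar\nu(S)\ge\bar q-2\gamma$. So $F[T,\bar\nu,g](S)\le T+(1-\bar q+2\gamma)s$. Since $T=\gamma s$, we obtain
$$f(S)\le(1-\bar q)(\bar q+\alpha)+10\gamma\le\Big(\frac{1+\alpha}2\Big)^2+10\gamma=\frac{p^2}{(p+1)^2}+10\gamma.$$
Dividing by $p-2\gamma$ and taking $M$ large proves (i).

(ii) By (i), we may assume $\ell\le p$. Partition all of $\mathcal N$ into $s=\lceil1/\epsilon\rceil$ cells, and put $\beta=1/(\ell-1)$. The adversary reports $f(\emptyset)=0$. For an independent set $S_i+e$, it reports $\beta$ plus the number of cells that the set meets.

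At the end, let $E$ consist of the first element of each non-empty candidate. Define
$$f(S)=g(S)+\beta\min\{1,|S\setminus Z|\}+\beta\,|S\cap Z|\,\big(1-|S\cap E|\big).$$
The sets $Z$ and $E$ are disjoint, so $|S\cap Z|\,|S\cap E|$ is supermodular and $f$ is submodular. The last term is at least $-|S\cap Z|$, while $g(S)\ge|S\cap Z|$. So $f$ is non-negative.

To check the answers, we show that the last two terms sum to $\beta$ on every examined set $S_i+e$. Note that $S_i\cap Z=\emptyset$.

- If $e\notin Z$, these terms are $\beta$ and $0$.
- If $e\in Z$ and $S_i=\emptyset$, they are $0$ and $\beta$.
- If $e\in Z$ and $S_i\ne\emptyset$, then $|S_i\cap E|=1$ because the candidates are disjoint. The terms are $\beta$ and $0$.

Every held set has value at most $s+\beta$, whereas $f(Z)=(1+\beta)(p+1)s$. The ratio is therefore at most $\frac{\ell-1}{\ell(p+1)}+\frac1s$. $\square$

Part (ii) is tight for every $\ell\ge2$, and part (i) is tight for $\ell\ge p+1$. This follows from the analysis of Feldman et al. [10], which we state in the form we need and prove in Appendix A for completeness.

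**Lemma 5.** Let $2\le k\le p+1$. Consider the basic algorithm with $k$ candidates that always makes the feasible insertion of largest marginal gain, for as long as this gain is positive. It has ratio at least $\frac{k-1}{k(p+1)}$ on $p$-extendible systems.

**Extensions.** Theorem 2 also applies to $p$-set systems. With $\ell=2$, it shows that no basic selection rule improves the constant $1/(2p+2)$ of TwinGreedyFast. With more candidates and large $p$, general $p$-set systems are strictly harder for single-pass algorithms than $p$-extendible systems. Theorem 3 in Appendix B bounds the ratio by $1/(p-1+\sqrt{p-1})+\epsilon$, which is stronger than Theorem 2(i) for $p\ge11$.

## 5 Conclusion and Discussion

We have shown that TwinGreedy has the best possible constant ratio over a matroid among deterministic single-pass algorithms with subexponentially many candidates. For $o(n/\log n)$ candidates, we have also found the exact limit on $p$-extendible systems. On $p$-set systems, we have found it up to the coefficient of $\sqrt p$.

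The restrictions in Theorem 1 are needed, since known algorithms beat $1/4$ on the free matroid when any one of the following is allowed:

- Random choices give $1/e$ with one candidate [7].
- Selecting an element again at a later step gives $1/e$ deterministically, with polynomially many candidates [6].
- Evaluating sets with many unselected elements gives $1/3$ through deterministic double greedy [8].

Two questions remain open. The first is the coefficient of $\sqrt p$ for $p$-set systems, which lies between $1$ and $2$. The second is the best ratio over general matroids when the algorithm may return a subset of a candidate, as repeated greedy does. Our theorems do not cover that operation.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Add an auxiliary candidate $S_0$ that receives every element. For $0\le i\le\ell$, let
$$d_i(t)=|S_i\cap U\cap[t]|-\gamma|S_i\cap[t]|.$$
Put $\theta=\sqrt{8\ln(2\ell+2)/T}$ and
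$$\Phi_t=\sum_{i=0}^{\ell}\big(e^{\theta d_i(t)}+e^{-\theta d_i(t)}\big).$$

When it decides on element $t$, the adversary knows which candidates received it. Suppose it marked $t$ with probability $\gamma$. Each $d_i$ would change by a mean-zero amount lying in an interval of length at most one. Hoeffding's lemma would then give $\mathbb E\,\Phi_t\le e^{\theta^2/8}\Phi_{t-1}$. So one of the two decisions satisfies $\Phi_t\le e^{\theta^2/8}\Phi_{t-1}$, and the adversary takes it.

It follows that $e^{\theta|d_i(t)|}\le(2\ell+2)e^{\theta^2T/8}$, which means $|d_i(t)|\le D$ for all $i$ and all $t\le T$. Thus $\mathcal N$ and the final candidates are balanced. So are their intersections with any $[t]$, and these include all held sets. $\square$

### A.2 Proof of Lemma 2

The function $F[K,\mu,g]$ is a sum of functions of the form
$$\phi(S)=\big(1-\mu(S\cap C)\big)\,\psi(S\setminus C),$$
where $\psi$ is non-negative, monotone and submodular. For the summand of $t\in[K]$, take $C=[t-1]$ and let $\psi$ indicate the presence of $t$. For the last term, take $C=[K]$ and $\psi=g$.

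Each $\phi$ is non-negative because $\mu(\mathcal N)\le1$. Consider the marginal gain of an element $x\notin S$.

- If $x\in C$, it is $-\mu(x)\psi(S\setminus C)$, which is non-increasing in $S$.
- If $x\notin C$, it is $(1-\mu(S\cap C))\,\psi(x\mid S\setminus C)$. This is a product of two non-negative, non-increasing functions of $S$.

Hence $\phi$ is submodular.

For (1), note that adding $e>t$ does not change the summands of the elements of $X\subseteq[t]$. If $e\le K$, it creates the summand $1-\mu(X)$, and the last term stays zero. If $e>K$, only the last term changes, by $(1-\mu(X))\,g(e\mid X\setminus[K])$. When $X\subseteq[K]$, this equals $1-\mu(X)$. $\square$

### A.3 Proof of Lemma 5

Let $O$ be an optimal solution and let $S_1^*,\dots,S_k^*$ be the final candidates. Replay the run. For each $j$, we maintain a set $O_j$ of unselected elements of $O$, initially $O$, such that
$$S_j\cup O_j\in\mathcal I\qquad\text{and}\qquad O\cap(S_j^*\setminus S_j)\subseteq O_j.$$
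Suppose that $e$ is added to $S_i$ with gain $\delta(e)>0$.

- If $e\in O$, then $e\in O_i$. Delete $e$ from every $O_j$ that contains it.
- If $e\notin O$, apply extendibility to $Y=S_i\cup(O_i\cap S_i^*)$ and $Y'=S_i\cup O_i$. This is allowed because $Y+e\subseteq S_i^*$. It deletes at most $p$ elements of $O_i\setminus S_i^*$.

Both invariants are preserved. Since $k-1\le p$, the step deletes at most $p$ pairs $(o,j)$ with $o\in O_j\setminus S_j^*$. Each such pair was a feasible insertion before the step. The greedy rule and submodularity give $f(o\mid S_j^*)\le\delta(e)$. The pairs that are never deleted satisfy $f(o\mid S_j^*)\le0$ by the stopping rule. Therefore
$$\sum_jf(O\cup S_j^*)\le\sum_jf(S_j^*)+p\sum_e\delta(e)\le(p+1)\sum_jf(S_j^*).$$

The candidates are disjoint, so submodularity and non-negativity give
$$\sum_jf(O\cup S_j^*)\ge(k-1)f(O)+f\Big(O\cup\bigcup_jS_j^*\Big)\ge(k-1)f(O).$$
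The best candidate thus has value at least $\frac{k-1}{k(p+1)}f(O)$. $\square$

## Appendix B: Extensions for a $p$-Set System Constraint

In a $p$-set system, a large enough set may block all remaining elements at once. Our adversary uses this to *freeze* each candidate that reaches a target value $V$. A candidate frozen early must block more elements, so it has to be larger. We ensure this by making early marked elements more harmful.

Let $p\ge2$, $a=p-1$, $0<\gamma\le1/8$ and $T=\lfloor n/(4p)\rfloor$. If $1\le\ell\le n/\log n$ and $n$ is large, then
$$1\le\ell\le\gamma T\qquad\text{and}\qquad D\le\gamma^2T/2.$$
Define
$$V=\Big(\frac1{\sqrt a}+3\gamma\Big)T,\qquad h=\lfloor aV\rfloor-\ell,\qquad\lambda=\frac2{(1+\gamma)\gamma T^2}.$$
Then $h\ge1$ and $T+h\le n$. Mark elements as in Lemma 1, and let
$$\mu(S)=\lambda\sum_{\tau=1}^{T-1}|S\cap U\cap[\tau]|,\qquad f=F[T,\mu,g_1],\quad\text{where }g_1(Y)=|Y|.$$
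Since $\mathcal N$ is balanced, $\mu(\mathcal N)\le\lambda(\gamma T^2/2+TD)\le1$. So $f$ is non-negative and submodular by Lemma 2.

When a candidate first has value at least $V$, its current content $P$ becomes a *frozen set*. This happens in step $\max P$, and there are at most $\ell$ frozen sets. Let $\mathcal I$ consist of the sets $S$ such that

- $|S\setminus[T]|\le h$, and
- $S$ contains no set $P+e$ with $P$ frozen and $e>\max P$.

**Lemma 6.** A frozen set $P$ with $t=\max P$ satisfies $a|P|\ge h+\ell+\max\{T-t,0\}$.

**Proof.** Let $x=|P|$. Then $x\ge f(P)\ge V$, which proves the claim for $t\ge T$.

Suppose $t<T$, and let $P_y$ consist of the first $y$ elements of $P$. This is a held set contained in $[t]$, so
$$\mu(P_y)\ge\lambda(T-t)\,|P_y\cap U|\ge\lambda(T-t)(\gamma y-D).$$
Summing over $y$ and using $2D/\gamma\le\gamma T$ gives
$$x-f(P)=\sum_{y=0}^{x-1}\mu(P_y)\ge(T-t)\,\frac{x(x-1-\gamma T)}{(1+\gamma)T^2}.$$
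Now $x\ge T/\sqrt a$, and $x-1-\gamma T\ge V-2\gamma T\ge(1+\gamma)T/\sqrt a$. So the right-hand side is at least $(T-t)/a$. Hence $ax\ge aV+T-t\ge h+\ell+T-t$. $\square$

**Lemma 7.** The family $\mathcal I$ is a $p$-set system.

**Proof.** The family is closed under subsets. Let $S$ and $W$ be maximal independent subsets of the same set. It suffices to show that $|W\setminus S|\le a|S|$. For each $o\in W\setminus S$, the set $S+o$ is dependent for at least one of the following reasons:

1. $o>T$ and $|S\setminus[T]|=h$.
2. $S$ contains a frozen set $P$, and $o>\max P$.
3. There is a frozen set $P$ with $P\setminus S=\{o\}$, and $S$ contains an element larger than $\max P$.

Reason 1 applies to at most $h$ elements of $W$. Reason 3 applies to at most $\ell$ elements.

Suppose first that $S$ contains a frozen set. Choose one, $P$, with $t=\max P$ as small as possible. Reasons 1 and 2 apply only to elements larger than $\min\{t,T\}$, and $W$ has at most $h+\max\{T-t,0\}$ of these. By Lemma 6, $|W\setminus S|\le a|P|\le a|S|$.

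Now suppose that $S$ contains no frozen set, so reason 2 never applies. If reason 3 applies to some element, with frozen set $P$, then $|S|\ge|P|$. Lemma 6 gives $|W\setminus S|\le h+\ell\le a|S|$. Otherwise only reason 1 applies, and either $W\setminus S=\emptyset$ or $|W\setminus S|\le h\le|S|$. $\square$

**Theorem 3.** Let $p\ge2$ be an integer and let $\epsilon>0$. For all sufficiently large $n$, every deterministic single-pass algorithm with $\ell\le n/\log n$ candidates has ratio at most
$$\frac1{p-1+\sqrt{p-1}}+\epsilon$$
on $p$-set systems with $n$ elements.

**Proof.** We first check that the adversary can answer after step $t$. Values are determined by $U\cap[t]$ and (1), because every unselected element has gain $1-\mu(X)$ with respect to $X\subseteq[t]$. The adversary therefore also knows which sets have been frozen so far.

Consider the independence of $X+e$. If $P$ is frozen after step $t$, each forbidden set $P+e'$ has at least two elements larger than $t$, so it is not contained in $X+e$. For the sets that are already frozen, the answer does not depend on the eventual name of an unselected $e$. Finally, the bound $h$ cannot be violated when $t<T$, and for $t\ge T$ every unselected element lies outside $[T]$. So all answers agree with the final instance, which is a $p$-set system by Lemma 7.

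A candidate gains at most one unit per step and cannot grow once it is frozen. Every held set thus has value less than $V+1\le V+\gamma T$.

Form $O$ from $[T+h]$ by deleting $U$ and one element of each frozen set. Then $O\in\mathcal I$ and $\mu(O)=0$. Using $|U|\le2\gamma T$, $h\ge aV-2\gamma T$ and $\ell\le\gamma T$, we get
$$f(O)=|O|\ge T+h-|U|-\ell\ge aV+(1-5\gamma)T.$$
The ratio is therefore at most
$$\frac{1/\sqrt a+4\gamma}{\sqrt a+1-5\gamma}.$$
This tends to $1/(a+\sqrt a)$ as $\gamma\to0$, so a small enough $\gamma$ completes the proof. $\square$
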